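# Approximately Sufficient Online Summaries for Gaussian Functional Data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Online methods for functional data retain summary statistics and discard the measurements. Their guarantees compare one online estimator with its offline version. We determine how much must be retained for *every* offline analysis to remain available. We consider $n$ Gaussian curves, each measured with Gaussian noise at $m\ge2$ independent random times. The noise variance is unknown, as are the mean, the covariance and the positive design density, which have known Hölder smoothness $\beta\ge3$. We construct a one-pass summary from which the whole dataset can be resimulated, at any time, within total variation distance $\varepsilon$ of its true law. For small $\varepsilon$, down to a fixed negative power of $nm^2$, the summary occupies
$$\min\{(nm^2/\varepsilon^2)^{1/\beta},\ n(nm^2/\varepsilon^2)^{1/(2\beta)}\}$$
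bits, up to logarithmic factors. No summary of smaller order has this property, even if computed offline. Both bounds hold for any relation between $n$ and $m$. Hence every offline estimator, test and confidence band, including those for change rates, has an online version with the same distribution up to $\varepsilon$. The updates are explicit, but the resimulation is not shown to be computationally efficient.

**KEYWORDS:** Approximate sufficiency; Change rate; Le Cam deficiency; Memory lower bound; Streaming functional data

## 1. Introduction

### 1.1. *Offline and Online Estimation in Functional Data Analysis*

The offline theory of discretely observed functional data is well developed. Convergence rates and phase transitions are known for mean and covariance functions (Cai and Yuan 2011; Zhang and Wang 2016) and for principal components (Yan and Yao 2026). Liu and Müller (2009) and Dai, Müller, and Tao (2018) study derivatives. These methods assume that all measurements remain accessible.

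When data arrive in a stream, one must decide what to keep. Hall and Patil (1994) and Kong and Xia (2019) quantify the efficiency lost by recursive kernel smoothers. Quan and Lin (2024) study the memory needed for rate-optimal one-pass regression. For functional data, Yang and Yao (2023) store local polynomial statistics at $L$ candidate bandwidths. Kong et al. (2026) extend this approach to the change rates of three times differentiable mean and covariance functions. They bound its efficiency relative to the offline kernel estimator from below by about $(1+0.26/L)^{-1}$.

Each of these guarantees concerns a target and a loss chosen in advance. Discarding data, however, cannot be undone. An analyst may later want a different smoother, a likelihood ratio test or a posterior distribution. The underlying question is whether a small online summary can replace the data for all such purposes, and how small it can be.

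### 1.2. *Sufficiency for Streaming Data*

The approximate sufficiency of Le Cam (1964) makes this question precise. In regular parametric models, a pilot estimate together with the score at that estimate is asymptotically sufficient (Le Cam and Yang 2000). Hayashi and Tan (2018) count the bits needed in such models, and Huggins, Adams, and Broderick (2017) give streaming summaries for generalized linear models. For nonparametric regression and density estimation, sieve approximation and localization by a pilot underlie the equivalence theorems of Brown and Low (1996), Nussbaum (1996) and Reiß (2008). We use both devices.

Functional data raise two further difficulties. First, each subject has its own observation times, so the likelihood involves a different inverse covariance matrix for each subject. A basis expansion therefore does not by itself give additive sufficient statistics. Second, when $m$ is large, one subject is so informative that first-order expansion around a pilot is not accurate enough for our purpose. To our knowledge, the size of an approximately sufficient summary has not been determined for this model in any sampling regime. For Gaussian data with smoothness $\beta\ge3$, this article makes three contributions.

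- We construct an online summary that is approximately sufficient for the mean, covariance, noise variance and design density jointly. It needs no knowledge of the length of the stream and covers non-dense, semi-dense and ultra-dense sampling.
- We prove a lower bound for arbitrary summaries. For small tolerances, down to a negative power of $nm^2$, it matches the upper bound up to logarithmic factors. The optimal size has a phase transition at $m\asymp\varepsilon n^{\beta-1/2}$.
- We deduce that this one summary reproduces the law of every offline procedure. Its size must be polynomially larger than that of a kernel summary stored at the resolution of its bandwidth.

Section 2 describes the model and the algorithm. Section 3 states the results, and Section 4 discusses their limits. Complete proofs follow in Sections S1–S4.

## 2. New Method for Online Summarization

### 2.1. *Model of Streaming Functional Data*

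Subjects $i=1,2,\ldots$ arrive in order. If they arrive in blocks, each block is processed one subject at a time. We observe $(T_{ij},Y_{ij})$, where
$$Y_{ij}=\mu(T_{ij})+\Phi_i(T_{ij})+\sigma e_{ij},\qquad j=1,\ldots,m,\quad m\ge2. \tag{1}$$

**Assumption 1.** The $\Phi_i$ are centered Gaussian processes on $[0,1]$ with covariance $\gamma$. The $e_{ij}$ are standard normal and the $T_{ij}$ have density $f$. All of these are mutually independent.

The Hölder ball of order $\beta$ and radius $L_0$ consists of functions whose derivatives up to order $\lceil\beta\rceil-1$ are bounded by $L_0$, those of the highest order being Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $L_0$.

**Assumption 2.** For known $\beta\ge3$ and $L_0>1$, the functions $\mu$ and $f$ lie in this ball on $[0,1]$, and $\gamma$ lies in it on $[0,1]^2$. Also $f\ge1/L_0$ and $1/L_0\le\sigma^2\le L_0$.

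No condition is placed on the rank or eigengaps of $\gamma$. Let $\Theta$ be the set of such $\theta=(\mu,\gamma,\sigma^2,f)$. Write $\mathcal D_n$ for the data of the first $n$ subjects, $P_\theta$ for their law, and $S=nm^2$.

An *$N$-bit summary* is a possibly randomized function $M$ of $\mathcal D_n$ with at most $2^N$ values. A sequence $(M_n)$ is *online* if $M_n$ is determined by $M_{n-1}$, the index $n$ and the data of subject $n$. The *deficiency* of $M$ is
$$\Delta(M)=\inf_{\mathcal R}\ \sup_{\theta\in\Theta}\ \mathrm{TV}(P_\theta,\ \mathcal RP_\theta^M). \tag{2}$$
Here $P^M_\theta$ is the law of $M$, TV is total variation distance, and $\mathcal R$ ranges over Markov kernels that generate a dataset from $M$ without knowledge of $\theta$.

### 2.2. *Stages and Summary Statistics*

Fix $\varepsilon\in(0,1/2)$. Put $\kappa=(10\beta)^{-2}$ and $A=A_0/\varepsilon^2$, where $A_0$ is a large constant depending on $(\beta,L_0)$.

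Stage $s\ge0$ consists of subjects $2^s,\ldots,2^{s+1}-1$. Set $n_s=2^s$ and $S_s=n_sm^2$. The fine and coarse resolutions $p_s\ge q_s$ are the smallest powers of two satisfying
$$p_s^{2\beta}\ge AS_s(\log S_s)^4,\qquad q_s^{2\beta+1}\ge S_s. \tag{3}$$
The stage is called *pooled* if $n_s\ge p_s$ and $S_s^\kappa\ge A$, and *individual* otherwise. We drop the index $s$ from $p$ and $q$.

Let $V_k$ be the space of functions that are polynomials of degree less than $\lceil\beta\rceil$ on each of $k$ equal cells. Let $\psi_k$ be the vector of its cellwise orthonormal Legendre basis. For a subject with response vector $Y$, let $\Psi_k$ have rows $\psi_k(T_j)^\top$ and put $G_k=\Psi_k^\top\Psi_k$. We abbreviate $\Psi=\Psi_p$ and $G=G_p$.

In an individual stage we store $(|Y|^2,\Psi^\top Y,G)$ for each subject. This takes $O(p)$ numbers because $G$ is block diagonal.

A pooled stage uses pilot coefficients $a_0$ for $\mu$ and $\Gamma_0\succeq0$ for $\gamma/\sigma^2$. For each subject we compute
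$$\begin{gathered}\Omega=(I+\Psi\Gamma_0\Psi^\top)^{-1},\qquad B=\Psi^\top\Omega\Psi,\\ w=\Psi^\top\Omega(Y-\Psi a_0),\qquad u=(Y-\Psi a_0)^\top\Omega(Y-\Psi a_0).\end{gathered} \tag{4}$$
We store only the sum over the stage of
$$(u,\ w,\ ww^\top,\ B,\ G), \tag{5}$$
which takes $O(p^2)$ numbers.

### 2.3. *Online Pilot Estimation*

The pilot for a pooled stage is computed from the preceding stage. Let $m'=\lfloor m/2\rfloor$, and for each subject of that stage put
$$x=\frac1{m'}\sum_{j=1}^{m'}Y_j\psi_q(T_j),\qquad x'=\frac1{m'}\sum_{j=m'+1}^{2m'}Y_j\psi_q(T_j).$$
A bar denotes the average over those subjects, and $\operatorname{sym}(X)=(X+X^\top)/2$. Let $J_k=\overline{G_k}/m$ for $k\in\{q,p\}$, and let $\Xi=\operatorname{sym}(\overline{xx'^\top})$. Define
$$a_0=J_q^{-1}\bar x,\qquad \hat\Sigma=J_q^{-1}\{\Xi-\operatorname{sym}(\bar x\bar x'^\top)\}J_q^{-1},\qquad \Gamma_0=\hat\Sigma_+/\hat\sigma^2. \tag{6}$$
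Here $\hat\Sigma_+$ is the positive part of $\hat\Sigma$, and $\hat\sigma^2$ is $\overline{Y_1^2}-\operatorname{tr}(J_q^{-1}\Xi)$ clipped to $[1/L_0,L_0]$. If $J_q$ is singular, set $a_0=0$ and $\Gamma_0=0$. For use in (4), these coefficients are re-expressed through the inclusion $V_q\subset V_p$.

Every number contributed to the statistics or the pilot of stage $s$ is clipped at $\pm(AS_s)^{c_0}$ and rounded to a multiple of $(AS_s)^{-c_0}$. The constant $c_0$ is large and depends on $(\beta,L_0)$. Sums of rounded numbers are stored exactly.

> **Algorithm 1. Online approximately sufficient summary**
>
> For each arriving subject, in stage $s$:
> 1. If the stage is individual, append the rounded $(|Y|^2,\Psi^\top Y,G)$.
> 2. If the stage is pooled, add the rounded statistic (5) to the stage total.
> 3. If stage $s+1$ is pooled, update the sums that define its pilot.
> 4. Discard the measurements.
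>
> **Output:** $M_n$, consisting of all stored records, stage totals and pilot sums.

By the Woodbury identity, (5) can be computed from $(|Y|^2,\Psi^\top Y,G)$. An update therefore takes $O(m+p^3)$ arithmetic operations.

## 3. Theoretical Results

Constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $(\beta,L_0)$. Define
$$d(n,m,\varepsilon)=p_\varepsilon\min(p_\varepsilon,n),\qquad p_\varepsilon=(nm^2/\varepsilon^2)^{1/(2\beta)}.$$

### 3.1. *Approximate Sufficiency*

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and let $\varepsilon\in(0,1/2)$ and $m\ge2$. For every $n\ge1$, the output of Algorithm 1 satisfies $\Delta(M_n)\le\varepsilon$ and occupies at most*
$$C\,d(n,m,\varepsilon)\log^3(S/\varepsilon)+C\varepsilon^{-C}$$
*bits.*

The proof shows that the data of a pooled stage are close in law to an exponential family with statistic (5). For small $m$, this is because the pilot is accurate relative to the information in one subject. For large $m$, the matrix $B$ is nearly the same for all subjects. The nonlinearity that the subjects share can then be absorbed into the natural parameter, and only its variation between subjects must be bounded. The two arguments together cover all pooled stages.

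### 3.2. *Optimal Memory*

**Theorem 2.** *Under Assumptions 1 and 2, there are constants $c,\varepsilon_0>0$ with the following property. Let $S^{-1/20}\le\varepsilon\le\varepsilon_0$, and let $M$ be any summary with at most $c\,d(n,m,\varepsilon)$ bits. Then there are $\theta,\theta'\in\Theta$ such that*
$$\mathrm{TV}(P_\theta,P_{\theta'})-\mathrm{TV}(P_\theta^M,P_{\theta'}^M)>2\varepsilon.$$
*In particular, $\Delta(M)>\varepsilon$. Both parameters can be chosen with $\mu=0$, $\sigma=1$, $f=1$ and a covariance of rank one.*

Thus a summary that is too small already fails for a test between two simple hypotheses. The two covariances in the proof are distinct and vanish on the boundary, so this is also a test between two change rate surfaces $\gamma^{(1,0)}$.

**Corollary 1.** *Under Assumptions 1 and 2, there is $c_1>0$ such that, for $S^{-c_1}\le\varepsilon\le\varepsilon_0$, the least number of bits needed for deficiency at most $\varepsilon$ lies between $c\,d(n,m,\varepsilon)$ and $C\,d(n,m,\varepsilon)\log^3S$. This holds both for online and for offline summaries.*

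The corollary follows because $d\ge S^{1/(2\beta)}$ dominates $\varepsilon^{-C}$ when $c_1$ is small. The restriction to one pass therefore costs at most logarithmic factors.

The two forms of $d$ meet at $m=\varepsilon n^{\beta-1/2}$. Below this point, it is optimal to pool subjects into matrices of order $p_\varepsilon$. Above it, it is optimal to compress each curve separately. Table 1 illustrates the case $\beta=3$ studied by Kong et al. (2026).

**Table 1.** Orders of magnitude for $\beta=3$ and small fixed $\varepsilon$, ignoring logarithms.

| Measurements per subject | Raw measurements | Optimal memory |
|---|---|---|
| $m$ bounded | $n$ | $n^{1/3}$ |
| $m=n^{3/4}$ (semi-dense for $\mu^{(1)}$) | $n^{7/4}$ | $n^{5/6}$ |
| $m=n^{5/2}$ | $n^{7/2}$ | $n^2$ |
| $m\ge n^{5/2}$ | $nm$ | $n^{7/6}m^{1/3}$ |

### 3.3. *Statistical Efficiency*

**Corollary 2.** *Under the conditions of Theorem 1, the following hold for every $n$.*

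*(i) For every procedure based on $\mathcal D_n$, there is a randomized procedure based on $M_n$ whose law is within $\varepsilon$ of it in total variation, uniformly over $\Theta$. Their risks differ by at most $\varepsilon$ for every loss with values in $[0,1]$.*

*(ii) There is a function $g_\theta(M_n)\ge0$ such that, for every prior on $\Theta$, the posterior computed with $g_\theta(M_n)$ as likelihood is within $\varepsilon$ of the full-data posterior in expected total variation. The expectation is under the prior predictive law.*

Part (i) applies to the offline kernel estimators of $\mu^{(1)}$ and $\gamma^{(1,0)}$ with any data-driven bandwidth. It also applies to likelihood estimators, bootstrap bands and tests, whose coverage and power change by at most $\varepsilon$. The procedure need not be specified until after the measurements have been discarded.

Theorem 2 separates this guarantee from efficiency for one estimator. The bandwidth of Kong et al. (2026) for $\gamma^{(1,0)}$ has order $S^{-1/8}$. On a grid with that spacing, a fixed number of candidate bandwidths requires $O(S^{1/4})$ numbers. Approximate sufficiency at $\beta=3$ requires order $S^{1/3}$ bits. At logarithmic precision, no choice of $O(S^{1/4})$ statistics can provide it.

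## 4. Conclusion and Discussion

For smooth Gaussian functional data, the measurements can be discarded on arrival with an arbitrarily small effect on the law of any later analysis. We have determined the memory this requires, up to logarithmic factors, for every sampling frequency.

The results have several limits. They assume Gaussian data, a common $m$ and known smoothness $\beta\ge3$. Total variation controls distributions and bounded losses, so convergence of an unbounded risk needs uniform integrability in addition. The resimulation kernel is a conditional distribution for which we give no fast sampler. Finding such a sampler, closing the logarithmic gap and treating rougher covariances remain open.

## Supplementary Material: Technical Results

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms.

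### S1. Preliminaries

**Lemma 1.** *Let $\mathsf p_\theta$ be the density of the data, and let $M$ be a statistic with finitely many values. Suppose that*
$$\|\mathsf p_\theta-h\,g_\theta(M)\|_1\le\varepsilon\quad\text{for all }\theta,$$
*where $g_\theta\ge0$, and $h\ge0$ is integrable and free of $\theta$. Then $\Delta(M)\le\varepsilon$, and both conclusions of Corollary 2 hold.*

*Proof.* Given $M=y$, let $\mathcal R$ sample from the density proportional to $h\,1\{M=y\}$, with any choice if this has mass zero. Applying $M$ and then $\mathcal R$ leaves the measure with density $hg_\theta(M)$ unchanged and contracts $L^1$ distances. Hence $\|P_\theta-\mathcal RP_\theta^M\|_1\le2\varepsilon$. This proves the deficiency bound. Running a procedure on the output of $\mathcal R$ gives (i).

After integration against the prior, the two joint densities of parameter and data are within $\varepsilon$ in $L^1$, and so are their data marginals. By the triangle inequality, the expected $L^1$ distance between the conditional laws of the parameter is at most $2\varepsilon$. This gives (ii), with any convention where the approximate posterior is undefined. ∎

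**Lemma 2.** *Let $\mathsf p$ be a density and $\omega\ge0$, with $E_{\mathsf p}(\omega-1)^2\le r^2\le1/4$. Then $\mathsf q=\mathsf p\omega/E_{\mathsf p}\omega$ satisfies $\|\mathsf p^{\otimes k}-\mathsf q^{\otimes k}\|_1\le3r\sqrt k$.*

*Proof.* We have $\mathrm{KL}(\mathsf q,\mathsf p)\le\operatorname{Var}(\omega)/(E\omega)^2\le4r^2$. Now use additivity and Pinsker's inequality. ∎

**Conventions for one stage.** Until the stages are combined at the end of Section S3, $n$ and $S$ stand for $n_s$ and $S_s$.

In the analysis we use an $L^2(f)$-orthonormal basis of $V_p$ whose first elements span $V_q$. Objects on $V_q$ are padded with zeros when necessary. The change from the Legendre basis and its inverse have bounded norms. It acts linearly on (5). It does not change the functions estimated in (6), apart from the positive part, which we treat explicitly.

Let $\pi_k$ be the $L^2(f)$ projection onto $V_k$, and put $\gamma_k=(\pi_k\otimes\pi_k)\gamma$, which is again a covariance. We have $|\psi_k(t)|^2\lesssim k$. Thus $\pi_k$ acts cell by cell and is bounded in the supremum norm. Since it reproduces Taylor polynomials,
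$$\|\mu-\pi_k\mu\|_\infty+\|\gamma-\gamma_k\|_\infty+\|\log f-\pi_k\log f\|_\infty\lesssim k^{-\beta}. \tag{7}$$
Let $a_k$ and $\Gamma_k$ be the coefficients of $\pi_k\mu$ and $\gamma_k/\sigma^2$.

Let $\mathsf p'$ be the density of one subject under $(\pi_p\mu,\gamma_p,\sigma^2,f)$. For normal laws with covariances $\Sigma,\Sigma'\succeq\sigma^2I$ and mean difference $v$, the symmetrized Kullback–Leibler divergence is at most $\|\Sigma-\Sigma'\|_F^2/(2\sigma^4)+|v|^2/\sigma^2$. By (7) and Pinsker's inequality, replacing the true density by $\mathsf p'$ for at most $n$ subjects has $L^1$ cost
$$\lesssim\sqrt S\,p^{-\beta}\le A^{-1/2}(\log S)^{-2}. \tag{8}$$

In a pooled stage, $S\ge A_0^{1/\kappa}$ may be assumed large. From (3), $n\ge p$ and $\beta\ge3$,
$$q\lesssim S^{1/7},\qquad p^2\lesssim S^{1/3+\kappa},\qquad p\lesssim q^2,\qquad \frac{q^4}{nm}\lesssim S^{-1/84}. \tag{9}$$
For the last bound, note that $nm=\sqrt{nS}\ge S^{1/2+1/(4\beta)}$. The exponent $4/(2\beta+1)-1/2-1/(4\beta)$ is decreasing for $\beta\ge3$ and equals $-1/84$ at $\beta=3$. Define
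$$\delta=S^\kappa\sqrt{q/n},\qquad \eta_k=S^\kappa\big(\sqrt{k/m}+k/m\big).$$
Then $mq^{-\beta}\le\delta$. Also $\delta^2\lesssim S^{2\kappa-1/\{2\beta(2\beta+1)\}}$, so $\delta$ is small.

### S2. Accuracy of the Pilot

Put $H=(\Gamma_0+I/m)^{-1}$.

**Lemma 3.** *In a pooled stage, with probability at least $1-CS^{-\kappa}$,*
$$\|J_k-I\|\le C(\log S)\sqrt{k/(nm)},\qquad k\in\{q,p\}, \tag{10}$$
$$\|H^{1/2}(\Gamma_q-\Gamma_0)H^{1/2}\|+|H^{1/2}(a_q-a_0)|\le C\delta. \tag{11}$$

We call a pilot satisfying (10) and (11) *accurate* for $\theta$. An accurate pilot has $\|\Gamma_0\|+|a_0|\lesssim1$.

*Proof.* Clipping of the contributions is inactive except with probability $O(S^{-2})$. For large $c_0$, rounding changes each average by $O(S^{-3})$ in norm, which affects none of the bounds below.

In a cellwise orthonormal basis, $J_k$ is block diagonal with blocks of fixed size. Its entries average $nm/2$ independent variables whose absolute values and variances are $O(k)$. Bernstein's inequality and $k\le n$ give (10) with probability $1-O(S^{-3})$.

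*Moments.* Let $\Sigma=\sigma^2\Gamma_q$ and $W=(\Sigma+I/m)^{-1/2}$ on $V_q$. Put $y=W(x-a_q)$ and $y'=W(x'-a_q)$. The vector $x-a_q$ is the sum of two parts. One is the $N(0,\Sigma)$ coefficient vector of $\pi_q\Phi$. The other is an average of $m'$ vectors that are independent and centered given $\Phi$. Each of these vectors has covariance $\preceq CI$, and its norm has $2k$th moment $O(q^k)$ for every fixed $k$. The Marcinkiewicz–Zygmund inequality in Hilbert space and $\|W\|\le\sqrt m$ give
$$Eyy^\top\preceq CI,\qquad Eyy'^\top=W\Sigma W,\qquad E|y|^{2k}\le C_kq^k.$$
Splitting according to whether $|y'|^2\le S^{\kappa/2}q$, and taking $k$ large, yields
$$\|E|y'|^2yy^\top\|\lesssim S^{\kappa/2}q.$$
The moment bounds also give $E\max_i|y_i|^2|y_i'|^2\lesssim S^{\kappa/2}q^2$.

We use the following result of Tropp (2016, Theorem I). If $X$ is a sum of independent centered $k\times k$ matrices $X_i$, then
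$$E\|X\|^2\lesssim\log(2k)\max(\|EXX^\top\|,\|EX^\top X\|)+\log^2(2k)\,E\max_i\|X_i\|^2.$$
Since $q\le n$, it gives $E\|\overline{yy'^\top}-W\Sigma W\|^2\lesssim S^\kappa q/n$. Also $E|\bar y|^2\lesssim q/n$.

By (7), $E(Y_1^2-x^\top x')=\sigma^2+O(q^{-\beta})$. Moreover,
$$E(x^\top x')^2=E\|E(xx^\top\mid\Phi)\|_F^2\lesssim q.$$
Here we used Bessel's inequality, $\|\int g\psi_q\psi_q^\top f\|_F^2\le\int g^2|\psi_q|^2f$, with $g=(\mu+\Phi)^2+\sigma^2$.

Put $\Sigma^\circ=\Xi-\operatorname{sym}(\bar x\bar x'^\top)$. By Markov's inequality, with probability $1-O(S^{-\kappa})$,
$$\|W(\Sigma^\circ-\Sigma)W\|+|\bar y|+|\bar y'|+\big|\overline{Y_1^2}-\operatorname{tr}\Xi-\sigma^2\big|\lesssim\delta.$$

*Effect of $J_q^{-1}$.* Write $J_q^{-1}=I+Q$. By (10), $\|Q\|\lesssim\delta/\sqrt m$. Hence $\|WQW^{-1}\|+|WQa_q|\lesssim\delta$, and therefore
$$\|W(\hat\Sigma-\Sigma)W\|+|W(a_0-a_q)|\lesssim\delta.$$
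Also $\|\Xi\|_*\lesssim1+\delta\operatorname{tr}(W^{-2})\lesssim1+\delta q/m\lesssim1$. Thus $|\operatorname{tr}(Q\Xi)|\lesssim\delta$ and $|\hat\sigma^2-\sigma^2|\lesssim\delta$.

Finally, $\hat\Sigma\succeq-C\delta I/m$, so $0\preceq\hat\Sigma_+-\hat\Sigma\preceq C\delta I/m$. This holds whichever of the two bases defines the positive part. We conclude that
$$\pm(\Gamma_q-\Gamma_0)\preceq C\delta(\Gamma_q+I/m).$$
As $\delta$ is small, $\Gamma_q+I/m$ and $H^{-1}$ are comparable in the semidefinite order, and (11) follows. ∎

### S3. Proof of Theorem 1

#### *An exponential family approximation*

Fix a pooled stage, a parameter $\theta$ and an accurate pilot. Put
$$D=\Gamma_p-\Gamma_0,\qquad b=a_p-a_0,\qquad Z=D(I+BD)^{-1},\qquad v=(w-Bb)/\sigma.$$
Under $\mathsf p'$, given the times $T$, we have $v\sim N(0,B+BDB)$. The Woodbury and determinant identities give
$$2\log\mathsf p'(Y\mid T)=\log\det\Omega-m\log(2\pi\sigma^2)-\frac{u-2b^\top w+b^\top Bb}{\sigma^2}+\mathcal N, \tag{12}$$
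where $\mathcal N=v^\top Zv-\log\det(I+BD)$. The first term in (12) is free of $\theta$, and the next two are affine in (5). It remains to approximate $\mathcal N$.

Let $B_0$ be a symmetric matrix that does not depend on the subject. Put $F=B-B_0$ and $Z_0=D(I+B_0D)^{-1}$, and define
$$\mathcal N_0=\frac{(w-B_0b)^\top Z_0(w-B_0b)}{\sigma^2}-\log\det(I+B_0D)-\operatorname{tr}(FZ_0)-\operatorname{tr}(B_0DFZ_0).$$
This is affine in $(w,ww^\top,B)$. Let $R=(\mathcal N_0-\mathcal N)/2$.

**Lemma 4.** *Fix $T$. Suppose that $B=\Lambda^{1/2}\tilde B\Lambda^{1/2}$ and $B_0=\Lambda^{1/2}\tilde B_0\Lambda^{1/2}$, where $\Lambda\succeq0$ and $0\preceq\tilde B,\tilde B_0\preceq2I$. Set*
$$\tilde F=\tilde B-\tilde B_0,\qquad\tilde D=\Lambda^{1/2}D\Lambda^{1/2},\qquad\tilde b=\Lambda^{1/2}b/\sigma,$$
$$\rho=\|\tilde D\tilde F\tilde D\|_F+\|\tilde F\tilde D\|_F^2+\|\tilde D\|\,|\tilde F\tilde b|.$$
*If $\|\tilde D\|\le1/8$, $|\tilde b|\le1$ and $\rho$ is below a small absolute constant, then $E_{\mathsf p'}\{(e^R-1)^2\mid T\}\lesssim\rho^2$.*

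*Proof.* The matrix $Z_0$ exists because $\det(I+B_0D)=\det(I+\tilde B_0\tilde D)>0$. Direct multiplication gives
$$Z_0-Z=ZFZ_0,\qquad I+BD=(I+FZ_0)(I+B_0D),\qquad(B+BDB)Z=BD.$$
By the last identity,
$$E(v^\top ZFZ_0v\mid T)=\operatorname{tr}(B_0DFZ_0)+\operatorname{tr}(FDFZ_0).$$
Substituting $(w-B_0b)/\sigma=v+Fb/\sigma$, we obtain
$$\begin{aligned}2R={}&\{v^\top ZFZ_0v-E(v^\top ZFZ_0v\mid T)\}+2v^\top Z_0Fb/\sigma\\&+b^\top FZ_0Fb/\sigma^2+\operatorname{tr}(FDFZ_0)+\{\log\det(I+FZ_0)-\operatorname{tr}(FZ_0)\}.\end{aligned} \tag{13}$$

Now $\tilde Z:=\Lambda^{1/2}Z\Lambda^{1/2}$ equals both $\tilde D(I+\tilde B\tilde D)^{-1}$ and $(I+\tilde D\tilde B)^{-1}\tilde D$. The analogous identities hold for $\tilde Z_0$, and all these inverses have norm at most $4/3$. In law, $v=\Lambda^{1/2}\tilde v$, where $\tilde v$ is centered normal with covariance $\tilde B+\tilde B\tilde D\tilde B\preceq3I$. Thus (13) can be written entirely in the tilde variables.

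Its first term is a centered Gaussian quadratic form with Frobenius norm $\lesssim\|\tilde D\tilde F\tilde D\|_F$. The second is normal with standard deviation $\lesssim\|\tilde D\||\tilde F\tilde b|$, and the third is bounded by a multiple of the same quantity. The fourth is $O(\|\tilde F\tilde D\|_F^2)$. So is the fifth, by the power series of the logarithm and $\|\tilde F\tilde Z_0\|\le1/3$.

Therefore $R$ has subexponential norm $O(\rho)$. The claim follows from $(e^R-1)^2\le R^2e^{2|R|}$. ∎

Call a subject *regular* if $\max_j|Y_j|\le AS$ and, in a pooled stage, also $\|G_k/m-J_k\|\le\eta_k$ for $k\in\{q,p\}$. These norms are computed in the Legendre basis, so regularity does not depend on $\theta$.

Given an accurate pilot, Bernstein's inequality, (10) and Gaussian tails show that a subject is irregular with $\mathsf p'$-probability $O(S^{-3})$. For some constant $C_1\ge1$, a regular subject satisfies
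$$\|G_k/m-I\|\le C_1\eta_k,\qquad k\in\{q,p\}. \tag{14}$$

**Lemma 5.** *Take $B_0=H$ if $C_1\eta_p\le1/2$, and $B_0=0$ otherwise. For every design satisfying (14), Lemma 4 applies with $n\rho^2\lesssim S^{-\kappa}$.*

*Proof.* Write $D=D_1+D_2$, where $D_1=\Gamma_q-\Gamma_0$ and $D_2=\Gamma_p-\Gamma_q$. The matrices $D_1$ and $\Gamma_0$ are supported on the $V_q$ block. Hence $H$ is block diagonal with respect to $V_q$ and its orthogonal complement.

We have $B=G(I+\Gamma_0G)^{-1}$, which equals $(\Gamma_0+G^{-1})^{-1}$ when $G$ is invertible. It follows that
$$G\preceq(1+\eta)mI\ \Rightarrow\ B\preceq(1+\eta)H,\qquad G\succeq(1-\eta)mI\ \Rightarrow\ B\succeq(1-\eta)H. \tag{15}$$
The first implication holds for $\eta\ge0$, and extends to singular $G$ by continuity. The second holds for $0\le\eta<1$. The $V_q$ block of $B$ is given by the same formula with $G_q$ in place of $G$, so (15) also holds for that block.

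*Case 1: $C_1\eta_p\le1/2$.* Here $m\ge p$, so $\eta_k\le2S^\kappa\sqrt{k/m}$. Take $\Lambda=H$, so that $\tilde B_0=I$. By (14) and (15), $\|\tilde F\|\le C_1\eta_p$, and the $V_q$ block of $\tilde F$ has norm at most $C_1\eta_q$. By (7), (11) and $\|H\|\le m$,
$$\|\tilde D_1\|\lesssim\delta,\qquad\|\tilde D_1\|_F\lesssim\sqrt q\,\delta,\qquad\|\tilde D_2\|_F\lesssim mq^{-\beta}\le\delta,\qquad|\tilde b|\lesssim\delta.$$
Only the $V_q$ block of $\tilde F$ enters $\tilde D_1\tilde F\tilde D_1$. In the other three products we use the Frobenius bound for $\tilde D_2$. This gives
$$\rho\lesssim\delta^2(\sqrt q\,\eta_q+\eta_p+q\eta_p^2).$$
By (9) and $\kappa\le1/900$,
$$n\rho^2\lesssim S^{6\kappa}\frac{q^4+q^2p}{nm}+S^{8\kappa}\frac{q^4p^2}{S}\lesssim S^{6\kappa-1/84}+S^{9\kappa-2/21}\lesssim S^{-\kappa}.$$

*Case 2: $C_1\eta_p>1/2$.* Here $m\lesssim pS^{2\kappa}$, so $n=S/m^2\gtrsim S^{2/3-5\kappa}$. Take $\Lambda=B$, $\tilde B=I$ and $\tilde B_0=0$.

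By (11), (14) and (15), $\|\tilde D_1\|\lesssim(1+\eta_q)\delta$, and $\tilde D_1$ has rank $O(\min(m,q))$. Since $\Omega\preceq I$, (7) gives
$$\|\tilde D_2\|_F\le\|\Psi D_2\Psi^\top\|_F\lesssim mq^{-\beta}\le\delta.$$
In the same way, $|\tilde b|^2\lesssim(1+\eta_q)\delta^2$. Thus $\alpha^2:=\|\tilde D\|_F^2+|\tilde b|^2$ satisfies
$$\alpha^2\lesssim\min(m,q)(1+\eta_q)^2\delta^2\lesssim S^{4\kappa}\Big(\frac{q^2}n+\frac{q^3}{nm}\Big).$$
We have $\rho\lesssim\alpha^2$, and
$$n\alpha^4\lesssim S^{8\kappa}\Big(\frac{q^4}n+\frac{q^6}S\Big)\lesssim S^{13\kappa-2/21}+S^{8\kappa-1/7}\lesssim S^{-\kappa}.$$

In both cases, these bounds also verify the smallness conditions of Lemma 4. ∎

#### *Factorization within a stage*

Put $R_f=\sum_j(\pi_p\log f-\log f)(T_j)$. By (7), $|R_f|\lesssim mp^{-\beta}$. The sum $\sum_j(\pi_p\log f)(T_j)$ is linear in $G$, because $V_p$ contains the constants.

*Pooled stages.* By (12),
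$$\mathsf p'e^{R+R_f}=(\det\Omega)^{1/2}\exp\{\ell_\theta(t)\},$$
where $t$ is the statistic (5) and $\ell_\theta$ is affine. Its coefficients depend only on $\theta$, the stage and the pilot. For an accurate pilot, $\|B_0\|\le m$ and $\|Z_0\|+\|D\|+|b|\lesssim1$, so the linear coefficients are bounded by a fixed power of $AS$. On the regular event, so is $t$.

Let $t^*$ be the rounded statistic. If $c_0$ is large, clipping is inactive on the regular event, and there $R_*=\ell_\theta(t^*)-\ell_\theta(t)$ satisfies $|R_*|\le(AS)^{-2}$. Set
$$\omega=1\{\text{regular}\}\exp(R+R_f+R_*).$$
By Lemmas 4 and 5,
$$nE_{\mathsf p'}(\omega-1)^2\lesssim Sp^{-2\beta}+S^{-\kappa}.$$
Moreover, $\mathsf p'\omega$ is the product of $\exp\{\ell_\theta(t^*)\}$ and $1\{\text{regular}\}(\det\Omega)^{1/2}$. The second factor is free of $\theta$. After multiplication over subjects, the first depends on the data only through the stored total.

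*Individual stages.* Apply (12) with $a_0=0$ and $\Gamma_0=0$. It expresses $\log(\mathsf p'e^{R_f})$ as a function $\ell_\theta$ of $t=(|Y|^2,\Psi^\top Y,G)$.

For $G\succeq0$ we have $\|Z\|\le\|\Gamma_p\|\lesssim1$. The differentials of $Z$ and $\log\det(I+G\Gamma_p)$ are $-Z(dG)Z$ and $\operatorname{tr}(Z\,dG)$. Hence $\ell_\theta$ is Lipschitz on the convex hull of the regular values of $t$, with constant at most a fixed power of $AS$.

In each rounding cell that contains a regular value, fix one such value $t^*$. Set
$$\omega=1\{\text{regular}\}\exp\{R_f+\ell_\theta(t^*)-\ell_\theta(t)\}.$$
Irregularity has probability $O((AS)^{-3})$. For large $c_0$ we therefore have
$$nE_{\mathsf p'}(\omega-1)^2\lesssim Sp^{-2\beta}+(AS)^{-2}.$$
Here $\mathsf p'\omega$ is $1\{\text{regular}\}$ times a function of $\theta$ and the stored record.

#### *Combining the stages*

Let $\mathsf p_{\theta,s}$ be the true density of the subjects observed so far in stage $s$. Let $\mathsf q_{\theta,s}$ be the product over those subjects of the normalized densities $\mathsf p'\omega/E\omega$. If the stage is pooled and its pilot is not accurate for $\theta$, put $\mathsf q_{\theta,s}=0$ instead.

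Given the earlier stages, $\mathsf q_{\theta,s}$ is a subprobability density. Lemmas 2 and 3 and (8) give
$$E_\theta\|\mathsf p_{\theta,s}-\mathsf q_{\theta,s}\|_1\lesssim A^{-1/2}(\log S_s)^{-2}+S_s^{-\kappa/2}\,1\{s\text{ is pooled}\},$$
where the expectation is over the pilot. Consider the identity
$$\prod_s\mathsf p_{\theta,s}-\prod_s\mathsf q_{\theta,s}=\sum_s\Big(\prod_{r<s}\mathsf p_{\theta,r}\Big)(\mathsf p_{\theta,s}-\mathsf q_{\theta,s})\prod_{r>s}\mathsf q_{\theta,r}.$$
Take absolute values and integrate the later stages first. Since $S_s=2^sm^2$, and pooled stages have $S_s^\kappa\ge A$, the total $L^1$ error is at most $CA^{-1/2}$. This is at most $\varepsilon$ when $A_0$ is large.

Every pilot is a function of $M_n$. Hence $\prod_s\mathsf q_{\theta,s}=h\,g_\theta(M_n)$, where $h$ is free of $\theta$, bounded and of bounded support. Lemma 1 now gives $\Delta(M_n)\le\varepsilon$ and Corollary 2.

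For the memory bound, return to the meanings of $n$ and $S$ in Theorem 1. The stages with $S_s^\kappa<A$ together use $O(\varepsilon^{-C})$ bits. Any other stage, with its pilot, uses $O(p_s\min(p_s,n_s))$ numbers of $O(\log(AS_s))$ bits each. By (3),
$$p_s\min(p_s,n_s)\lesssim d(n_s,m,\varepsilon)(\log S_s)^{4/\beta}.$$
Only stages with $n_s\le2n$ contribute, and $d(n_s,m,\varepsilon)$ grows geometrically in $s$. Summing, and using $1+4/\beta\le3$, completes the proof. ∎

### S4. Proof of Theorem 2

We bound the part of the score that a short message can retain, in the spirit of Barnes, Han, and Özgür (2020). The score here is a quadratic form, which relates the problem to the sketching of quadratic forms (Andoni et al. 2016). The argument below is self-contained.

#### *The hypotheses*

Take $\mu=0$, $\sigma=1$ and $f=1$. Let $\chi$ be a nonzero smooth function supported in $(0,1)$, with $0\le\chi\le1$. Let $\lambda=C_2\varepsilon$, where $C_2\ge1$ is chosen at the end and $\varepsilon_0$ is small enough that $\lambda\le1/2$. In this section, put
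$$\tau=\lambda/\sqrt S,\qquad p=\lfloor c_2\tau^{-1/\beta}\rfloor,\qquad\chi_l(t)=\chi(pt-l+1),\quad l=1,\ldots,p.$$
For $\zeta\in\{-1,1\}^p$, define $\phi_\zeta=\sum_l\zeta_l\chi_l$ and $\gamma_\zeta(s,t)=\tau\phi_\zeta(s)\phi_\zeta(t)$. The Hölder norm of $\gamma_\zeta$ is $O(\tau p^\beta)$, so these parameters belong to $\Theta$ when $c_2$ is small.

The condition $S^{-1/20}\le\varepsilon\le\varepsilon_0$ allows us to assume that $S$ and $p$ are large. It also gives $p\lesssim S^{11/60}$.

Let $P_\zeta$ be the corresponding laws. Let $P_0$ be the law with $\gamma=0$, with expectation $E_0$. Put
$$z_{il}=\sum_j\chi_l(T_{ij})Y_{ij},\qquad g_{il}=\sum_j\chi_l(T_{ij})^2,\qquad g_i=\sum_lg_{il}\le m.$$
Under $P_0$, given the design, the $z_{il}$ are independent $N(0,g_{il})$ variables. Let $U$ be $\sum_iz_iz_i^\top$ with its diagonal set to zero. Then
$$E_0\|U\|_F^2=nm(m-1)(1-1/p)\|\chi\|_2^4\asymp S. \tag{16}$$

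**Lemma 6.** *For every $N$-bit summary $M$,*
$$E_0\|E_0(U\mid M)\|_F\lesssim\sqrt S\,\bigg\{\sqrt{\frac{N+1}{p\min(p,n)}}+\frac1S\bigg\}.$$

*Proof.* With probability $1-O(S^{-2})$, the design satisfies
$$\max_{i,l}g_{il}\le g_*:=C(m/p+\log S),\qquad\max_{l\ne l'}\sum_ig_{il}g_{il'}\lesssim S/p^2. \tag{17}$$
The first bound follows from binomial tails. It implies the second when $m\ge p\log S$. Otherwise $g_*\lesssim\log S$, and we apply Bernstein's inequality to the variables $\min(g_{il}g_{il'},g_*^2)$. Their means are at most $m^2/p^2$, and $\log^3S\lesssim S/p^2$.

We use a standard consequence of the moment generating function of a Gaussian quadratic form. Suppose that $k$ centered quadratic forms in a standard normal vector have matrices with Frobenius norms at most $\alpha$ and operator norms at most $\alpha'$. Then the expected maximum of their absolute values is
$$\lesssim\alpha\sqrt{\log(2k)}+\alpha'\log(2k). \tag{18}$$

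Fix a design satisfying (17), and let $V=\sum_i\{z_iz_i^\top-E_0(z_iz_i^\top\mid T)\}$. Apply (18) on a $1/4$-net of the unit sphere with at most $9^p$ points. Since $U$ is the off-diagonal part of $V$,
$$E_0(\|U\|\mid T)\le2E_0(\|V\|\mid T)\lesssim g_*(\sqrt{np}+p).$$

For each value $y$ of $M$, let $Q_y$ be $E_0(U\mid M=y)$ scaled to unit Frobenius norm, or zero if this matrix vanishes. The $Q_y$ are deterministic, and the quantity to be bounded equals $E_0\operatorname{tr}(Q_MU)$.

For $r>0$, split $Q_y=Q_y'+Q_y''$, where $Q_y'$ contains the eigenvalues exceeding $r$ in absolute value. Then $\|Q_y'\|_*\le1/r$, so $|\operatorname{tr}(Q_y'U)|\le\|U\|/r$.

Removing the diagonal of $Q_y''$ does not change $\operatorname{tr}(Q_y''U)$. The resulting matrix has Frobenius norm at most one and operator norm at most $2r$. Given the design, (17) shows that (18) applies to the forms $\operatorname{tr}(Q_y''U)$, with $\alpha\lesssim\sqrt S/p$ and $\alpha'=2rg_*$. Writing $N'=N+1$, we obtain
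$$E_0\{\operatorname{tr}(Q_MU)\mid T\}\lesssim\frac{\sqrt{SN'}}p+rg_*N'+\frac{g_*(\sqrt{np}+p)}r.$$
For the best $r$, the last two terms have order $g_*\{N'(\sqrt{np}+p)\}^{1/2}$. Now
$$g_*^2(\sqrt{np}+p)\lesssim\frac{m^2(n+p)}{p^2}+\sqrt{Sp}\,\log^2S\lesssim\frac{S}{p\min(p,n)},$$
where we used $p^{5/2}\log^2S\lesssim\sqrt S$. By (16) and the Cauchy–Schwarz inequality, designs violating (17) contribute $O(S^{-1/2})$. ∎

#### *Completion of the proof*

Define $r_\zeta$ by
$$\frac{dP_\zeta}{dP_0}=1+\frac\tau2\sum_i\{(\zeta^\top z_i)^2-g_i\}+r_\zeta.$$
Given the design, this likelihood ratio is a product of likelihood ratios of $N(0,1+\tau g_i)$ to $N(0,1)$. Its second moment is $\prod_i(1-\tau^2g_i^2)^{-1/2}$, and the three displayed terms are orthogonal. Hence
$$E_0(r_\zeta^2\mid T)=\prod_i(1-\tau^2g_i^2)^{-1/2}-1-\frac{\tau^2}2\sum_ig_i^2\lesssim\lambda^4.$$

Let $\zeta,\zeta'$ be independent uniform sign vectors, and put $\xi=\zeta^\top U\zeta-\zeta'^\top U\zeta'$. The diagonal terms cancel in the difference of the two likelihood ratios, which is $\tau\xi/2+r_\zeta-r_{\zeta'}$. The likelihood ratios of $M$ are the conditional expectations of those of the data. For fixed signs, therefore,
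$$\mathrm{TV}(P_\zeta,P_{\zeta'})-\mathrm{TV}(P^M_\zeta,P^M_{\zeta'})\ge\frac\tau4\big\{E_0|\xi|-E_0|E_0(\xi\mid M)|\big\}-C\lambda^2. \tag{19}$$

We now average over the signs. For a symmetric matrix $Q$ with zero diagonal,
$$E(\zeta^\top Q\zeta-\zeta'^\top Q\zeta')^2=4\|Q\|_F^2.$$
By (16), $E\xi^2\asymp S$. Given the signs, $\xi$ is a sum of $n$ independent centered variables with fourth moments $O(m^4)$, so $E\xi^4\lesssim S^2$. Hölder's inequality gives $E|\xi|\gtrsim\sqrt S$. The same identity bounds the average of $E_0|E_0(\xi\mid M)|$ by $2E_0\|E_0(U\mid M)\|_F$.

By Lemma 6, the average of the left side of (19) is at least
$$\lambda\bigg\{c_3-C\sqrt{\frac{N+1}{p\min(p,n)}}-\frac CS-C\lambda\bigg\},$$
where $c_3\in(0,1]$ and $C$ do not depend on $C_2$. Choose $C_2=6/c_3$. Then $p\min(p,n)\asymp d(n,m,\varepsilon)$. If $\varepsilon_0$ and $c$ are small and $N\le c\,d(n,m,\varepsilon)$, the expression in braces is at least $c_3/2$. Some pair of sign vectors therefore makes the left side of (19) at least $3\varepsilon$.

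For any kernel $\mathcal R$, the triangle inequality and contraction bound that left side by $2\sup_\theta\mathrm{TV}(P_\theta,\mathcal RP_\theta^M)$. Hence $\Delta(M)\ge3\varepsilon/2$. ∎
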